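\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\R{\mathbb{R}}
\newcommand\ball{\mathbb{B}}
\newcommand\eps{\varepsilon}
\newcommand\mto{\rightrightarrows}
\newcommand\norm[1]{\lVert #1\rVert}
\newcommand\abs[1]{\lvert #1\rvert}
\newcommand\dual[2]{\langle #1,#2\rangle}
\DeclareMathOperator\Id{Id}
\DeclareMathOperator\dom{dom}
\DeclareMathOperator\ran{ran}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\diam{diam}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\lip{lip}
\DeclareMathOperator\Lip{Lip}

\title{Everywhere proto-differentiable monotone operators\\
with non-maximal proto-derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
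On a separable infinite-dimensional Hilbert space, we construct a Lipschitz
continuous, strongly monotone operator which is proto-differentiable at every
point and whose proto-derivative has the graph $\{(0,0)\}$ on a dense $G_\delta$
set. This behavior is possible on a given Borel set if and only if the set is
purely unrectifiable. More generally, we determine the Borel fields of closed
cones to which the domains of the proto-derivatives can be confined. We also
describe exactly the sets on which the difference quotients of a Lipschitz
monotone operator have a non-maximal graphical limit. On a given
$\sigma$-compact purely unrectifiable set, the generic Lipschitz monotone
operator has the trivial proto-derivative.
\end{abstract}

\noindent\textbf{Keywords:} maximally monotone operator, graphical convergence,
proto-derivative, purely unrectifiable set

\noindent\textbf{MSC:} 49J53, 47H05, 46G05, 28A75

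\section{Introduction}
We determine on which sets the difference quotients of a maximally monotone
operator can converge graphically to a non-maximal operator. In answer to
\cite[Remark~6]{AR}, Wachsmuth \cite[Theorem~2, Corollary~3]{W} found a Lipschitz
monotone operator on $\ell^2$ whose proto-derivative at the origin is the operator
$Z$ with graph $\{(0,0)\}$. We prove that the origin can be replaced by a Borel set
$S\subset\ell^2$ if and only if $S$ is purely unrectifiable, which allows residual
sets. In addition, the operator can be chosen proto-differentiable at \emph{every}
point. This is a special case of Theorem~\ref{thm:main}, which treats Borel fields
of closed cones and also leads to an exact description of the sets where maximality
is lost. If $S$ is purely unrectifiable and $\sigma$-compact, then the
proto-derivative $Z$ on $S$ is generic for the Lipschitz norm
(Theorem~\ref{thm:generic}).

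Other work on non-maximal limits deals with one sequence of operators at a time:
in reflexive spaces the limit is representable \cite{GL}, and conditions for its
maximality are given in \cite{AAR}. Our exceptional sets are modeled on those from
the differentiability theory of Lipschitz maps \cite{Z,PZ,ACP,MP}. The
constructions in \cite{Z,ACP,MP} have finite-dimensional targets and make the
difference quotients oscillate, so that no graphical limit exists. Here, at each
point and in each direction, the quotients have to converge or to have no cluster
point at all. We borrow from \cite{ACP,MP} the use of extremal curves and
partitions of unity to build small functions which are steep near a given set. In
$\R^n$, the passage from a Borel set to its open neighborhoods is an unpublished
result of M\'ath\'e, reported in \cite[Section~1]{MP}; we prove the Hilbert space
version that we need. Our control of Lipschitz constants is inspired by the normal
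perturbations of Nash \cite{N}.

In what follows, $H$ is a real, separable, infinite-dimensional Hilbert space and
$\ball_R$ is its closed ball of radius $R$ about $0$. We fix an orthonormal basis
$(e_n)_{n\ge1}$ and let $Q_n$ be the orthogonal projection onto
$\{e_1,\dots,e_n\}^\perp$, with $Q_0=\Id$. A \emph{curve} is a Lipschitz map from a
compact interval to $H$. It is differentiable a.e.\ and is the integral of its
derivative. Lebesgue measure on $\R$ is denoted by $\abs{\cdot}$. A
$G_{\delta\sigma}$ set is a countable union of $G_\delta$ sets.

\section{Cone-null sets}
For a unit vector $e$ and $\kappa\in(0,1)$, we set
\[
 \sigma(h):=\dual eh-\kappa\norm h,\qquad C=C(e,\kappa):=\{h\in H:\sigma(h)>0\}.
\]
A set $S\subset H$ is \emph{$C$-null} if
$\abs{\{t:\gamma(t)\in S,\ \gamma'(t)\in C\}}=0$ for every curve $\gamma$. It is
\emph{cone-null} if this holds for some such cone, and \emph{purely unrectifiable}
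if it holds for all of them. The latter means that $\gamma'=0$ a.e.\ on
$\gamma^{-1}(S)$ for every curve $\gamma$.

In this section, $e$ and $\kappa$ are fixed and $\theta:=1-\kappa$. For an open set
$G$ and a $1$-Lipschitz curve $\gamma\colon[a,b]\to H$, let
\[
 L_G(\gamma):=(b-a)-\theta\abs{\gamma^{-1}(G)},
\]
and let $d_G(x,y)$ be the infimum of $L_G$ over all $1$-Lipschitz curves from $x$ to
$y$. For an arbitrary set $S$, we define
\[
 d_S(x,y):=\sup\{d_G(x,y):G\supset S\text{ open}\}.
\]
This is a metric with $\kappa\norm{x-y}\le d_S(x,y)\le\norm{x-y}$, and it decreases
when $S$ grows. Let $\Gamma_R$ consist of the $1$-Lipschitz curves
$\gamma\colon[a,b]\to\ball_R$ with $0<b-a\le R$. Since
$L_G(\gamma)\ge\kappa(b-a)$,
\begin{equation}\label{eq:restrict}
 \text{only curves in $\Gamma_R$ are needed to compute $d_G(x,y)$ for distinct }
 x,y\in\ball_{\kappa R/3}.
\end{equation}
Our first lemma compensates for the lack of compactness of $\Gamma_R$.

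\begin{lemma}\label{lem:uniform}
Let $S\subset H$ and $R,\eps>0$. There is an open set $G\supset S$ such that
$d_S(\gamma(a),\gamma(b))\le L_G(\gamma)+\eps$ for all $\gamma\colon[a,b]\to H$ in
$\Gamma_R$.
\end{lemma}
\begin{proof}
The parameters $\delta\in(0,1)$, $N\in\{2,3,\dots\}$ and $\eta>0$ are specified at the
end. The set $\ball_R\cap\ker Q_n$ is compact. Using finite nets, we find open sets
$U_0\supset U_1\supset\dots\supset S$ such that $d_S\le d_{U_n}+\eta$ for pairs of
points from this set. Consequently,
\begin{equation}\label{eq:tail}
 d_S(x,y)\le d_{U_n}(x,y)+\eta+2\norm{Q_nx}+2\norm{Q_ny}\qquad\forall x,y\in\ball_R.
\end{equation}
The set $G:=\bigcup_{n\ge0}\{x\in U_n:\norm{Q_nx}<\eta\}$ is open and contains $S$.

Let $\gamma\in\Gamma_R$. We denote by $\mathcal I_j$ the partition of $[a,b]$ into
$N^j$ equal intervals and by $\gamma_j$ the associated piecewise affine interpolant.
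Then $\gamma_j'$ is the orthogonal projection of $\gamma'\in L^2(a,b;H)$ onto the
step functions of $\mathcal I_j$. Hence
$\sum_{j\ge0}\norm{\gamma_{j+1}'-\gamma_j'}_{L^2}^2\le R$, and we can fix $j<N^2$ with
$\norm{\gamma_{j+1}'-\gamma_j'}_{L^1}\le R/N$. For $I\in\mathcal I_j$, we have
\[
 \beta_I:=\max_I\norm{\gamma-\gamma_j}\le\frac{\abs I}N+\int_I\norm{\gamma_{j+1}'-\gamma_j'},
 \qquad\text{so that}\qquad\sum_{I\in\mathcal I_j}\beta_I\le\frac{2R}N.
\]

Fix $I=[a',b']\in\mathcal I_j$. The sets
$E_n:=\{t\in I:\norm{Q_n\gamma(t)}<\eta\}$ increase to $I$; put $E_{-1}:=\emptyset$.
Let $n$ be minimal with $\abs{E_n}>\delta\abs I$. If $t\in I\setminus E_{n-1}$ and
$\gamma(t)\in G$, then $\gamma(t)\in U_n$. Therefore,
$L_{U_n}(\gamma|_I)\le L_G(\gamma|_I)+\delta\abs I$. Further, $E_n$ contains two
points at distance more than $\delta\abs I$. The affine map $Q_n\gamma_j|_I$ has norm
at most $\eta+\beta_I$ at these points, hence at most $2(\eta+\beta_I)/\delta$ on $I$.
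Since $\gamma_j=\gamma$ at $a'$ and $b'$, \eqref{eq:tail} gives
\[
 d_S(\gamma(a'),\gamma(b'))\le L_G(\gamma|_I)+\delta\abs I+\eta+8(\eta+\beta_I)/\delta.
\]
Summation over $I$ leads to
\[
 d_S(\gamma(a),\gamma(b))\le L_G(\gamma)+\delta R+\frac{16R}{N\delta}+\frac{9N^{N^2}\eta}\delta.
\]
It remains to choose $\delta$, then $N$, and then $\eta$.
\end{proof}

The next argument follows the pattern of game-theoretic proofs of L\'evy's zero--one
law, cf.\ \cite{SVT}. Dyadic intervals are the closed intervals obtained from
$[a,b]$ by repeated bisection, including $[a,b]$ itself.

\begin{lemma}\label{lem:density}
Let $S\subset H$, $R>0$ and $\eps\in(0,\theta)$. There is an open set $G\supset S$
such that, for each $\gamma\in\Gamma_R$, the set $\gamma^{-1}(G)$ is covered, up to
measure $\eps$, by the dyadic intervals $[s,t]$ with
\begin{equation}\label{eq:good}
 d_S(\gamma(s),\gamma(t))\le(\kappa+\eps)(t-s).
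\end{equation}
\end{lemma}
\begin{proof}
For $m\ge0$, let $O_m$ be given by Lemma~\ref{lem:uniform} with error
$\eps2^{-m}/8$. We may assume that these sets decrease. Starting with $G_0:=H$, we
define
\[
 g_k:=\min\{\eps,\dist(\cdot,H\setminus G_k)\},\qquad
 G_{k+1}:=\bigcup_{m\ge0}\{x\in O_m:g_k(x)>2^{-m}\},
\]
where $\dist(\cdot,\emptyset)=\infty$. The sets $G_k$ are open, decrease and contain $S$.

Let $\gamma\in\Gamma_R$. There is nothing to prove unless $b-a>\eps$. Let
$\mathcal W_k$ consist of the maximal dyadic intervals $I$ with
$\abs I\le\min_Ig_k\circ\gamma$. They do not overlap, their union is
$\gamma^{-1}(G_k)$, and each member of $\mathcal W_{k+1}$ lies in a member of
$\mathcal W_k$.

Every $I=[s,t]\in\mathcal W_k$ has a dyadic parent, so maximality gives
$g_k\circ\gamma<4\abs I$ on $I$. Let $m\ge0$ be minimal with $2^{-m}<4\abs I$. Then
$I\cap\gamma^{-1}(G_{k+1})\subset\gamma^{-1}(O_m)$, and thus
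\[
 d_S(\gamma(s),\gamma(t))\le\abs I-\theta\abs{I\cap\gamma^{-1}(G_{k+1})}+\eps\abs I/2.
\]
If $I$ violates \eqref{eq:good}, we infer
$\abs{I\cap\gamma^{-1}(G_{k+1})}\le(1-\eps/2)\abs I$. By induction, the members of
$\mathcal W_k$ which lie in no dyadic interval satisfying \eqref{eq:good} have total
length at most $(1-\eps/2)^kR$. We take $G:=G_k$ with $(1-\eps/2)^kR\le\eps$.
\end{proof}

\begin{lemma}\label{lem:capacity}
If $S$ is a $C$-null Borel set, then $\dual e{y-x}\le d_S(x,y)$ for all $x,y\in H$.
\end{lemma}
\begin{proof}
Fix $x\ne y$ and $R$ with $x,y\in\ball_{\kappa R/3}$.

\emph{Step 1: increasing unions.} Let arbitrary sets $A_1\subset A_2\subset\dots$
have the union $A$. Then $d:=\lim_nd_{A_n}$ is a metric with $d\ge d_A$. We claim
that $d(x,y)=d_A(x,y)$. For $\eps\in(0,\theta)$, apply Lemma~\ref{lem:density} to
$A_n$ and $\eps2^{-n}$, and let $G\supset A$ be the union of the resulting open sets.
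Let $\gamma\in\Gamma_R$ join $x$ to $y$. Up to measure $\eps$, the set
$\gamma^{-1}(G)$ is covered by dyadic intervals $[s,t]$ with
$d(\gamma(s),\gamma(t))\le(\kappa+\eps)(t-s)$. The maximal ones do not overlap, and
finitely many of them have total length $\lambda\ge\abs{\gamma^{-1}(G)}-2\eps$. By
the triangle inequality,
\[
 d(x,y)\le(b-a-\lambda)+(\kappa+\eps)\lambda\le L_G(\gamma)+(2+R)\eps.
\]
Now \eqref{eq:restrict} yields $d(x,y)\le d_A(x,y)+(2+R)\eps$, and the claim follows.

\emph{Step 2: compact sets.} Let $A\subset S$ be compact and
$G_n:=\{\dist(\cdot,A)<1/n\}$. Choose $\gamma_n\colon[0,b_n]\to H$ in $\Gamma_R$ from
$x$ to $y$ with $L_{G_n}(\gamma_n)\le d_A(x,y)+1/n$, and set
$E_n:=\gamma_n^{-1}(G_n)\subset[0,b_n]$. We extend $\gamma_n$ to $[0,R]$ by the value
$y$. Along a subsequence, $b_n\to b$ and $\gamma_n(t)\rightharpoonup\gamma(t)$ for
all $t$, where $\gamma$ is $1$-Lipschitz, $\gamma(0)=x$ and $\gamma(b)=y$. Since $A$
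is compact, any $t$ belonging to infinitely many $E_n$ lies in
$E:=[0,b]\cap\gamma^{-1}(A)$. Thus $\limsup_n\abs{E_n}\le\abs E$. As $A$ is $C$-null,
$\dual e{\gamma'}\le\kappa$ a.e.\ on $E$. Hence
\[
 \dual e{y-x}\le b-\theta\abs E\le\liminf_n\,(b_n-\theta\abs{E_n})\le d_A(x,y).
\]

\emph{Step 3: Borel sets.} The set function $c(A):=\norm{x-y}-d_A(x,y)$ is finite,
non-negative and increasing. It is continuous along increasing sequences by Step~1,
and $c(A)=\inf\{c(G):G\supset A\text{ open}\}$ by definition. For such a set function
on a Polish space, Choquet's theorem \cite[Theorem~30.13]{K} states that the value on
a Borel set is the supremum of the values on its compact subsets. Step~2 finishes the
proof.
\end{proof}

For an open set $U$, let $\rho_U:=\min\{1,\dist(\cdot,H\setminus U)\}$. For a map $F$
on $H$, we write $\lip F(x):=\limsup_{y\to x}\norm{F(y)-F(x)}/\norm{y-x}$. Recall
that $F$ is $L$-Lipschitz if $\lip F\le L$ everywhere. If $\norm F$ is bounded by a
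multiple of $\rho_U^2$, then $\lip F=0$ outside $U$.

We use countable, locally finite $C^1$ partitions of unity $(\psi_i)$ on $U$ such that
$\nabla\psi_i$ is bounded and $\psi_i$ is supported in a closed ball $D_i$ with center
$x_i$ and radius at most $\rho_U(x_i)/2$. They exist subordinate to any open cover:
cover $U$ by countably many sufficiently small open balls, take radial bump functions
$\phi_i$ which equal $1$ on these balls, and set
$\psi_i:=\phi_i\prod_{j<i}(1-\phi_j)$. Given $\eta>0$, there are $\eta_i>0$ with
\begin{equation}\label{eq:partition}
 \sum_i\eta_i\psi_i\le\frac\eta4\rho_U^2
 \quad\text{and}\quad
 \sum_i\eta_i\norm{\nabla\psi_i}\le\frac\eta4\qquad\text{on }U.
\end{equation}
We write $w\otimes p$ for the operator $h\mapsto\dual phw$.

\begin{lemma}\label{lem:steep}
Let $S$ be a $C$-null Borel set, $U\supset S$ open and $\eta\in(0,1]$. Let $Y$ be a
finite-dimensional Hilbert space and let $w\colon U\to Y$ be continuous with
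$\norm w\le1$. Then there are a $4$-Lipschitz map $F\colon H\to Y$ with
$\norm F\le\eta\rho_U^2$ and an open set $U'$ with $S\subset U'\subset U$ such that $F$
is $C^1$ on $U'$ and, for each $x\in U'$,
\[
 \norm{F'(x)-w(x)\otimes p}\le\eta\qquad\text{for some $p\in H$ with }\norm{p-e}\le\kappa.
\]
\end{lemma}
\begin{proof}
\emph{Step 1.} We show that, for all $R>0$ and $\eta\in(0,1]$, there are a
$3$-Lipschitz function $f\colon H\to\R$ and an open set $G\supset S$ such that
\[
 \abs f\le\eta\text{ on }\ball_R,\qquad f\in C^1(G),\qquad
 \norm{\nabla f-e}\le\kappa+\eta\text{ on }G.
\]
By Lemma~\ref{lem:uniform} and \eqref{eq:restrict}, there is an open $G\supset S$ with
$d_S\le d_G+\eta/2$ on $\ball_R\times\ball_R$. The function
\[
 u(x):=\inf_{y\in\ball_R}\bigl(\dual ey+d_G(y,x)\bigr)
\]
is $1$-Lipschitz on $H$ and $\kappa$-Lipschitz on each ball contained in $G$.
Lemma~\ref{lem:capacity} shows that $\abs{u-\dual e\cdot}\le\eta/2$ on $\ball_R$.

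Take $\psi_i,D_i,\eta_i$ as above for the open set $G$. We extend $u|_{D_i}$ to a
bounded $\kappa$-Lipschitz function on $H$. Its Lasry--Lions regularizations \cite{LL}
are $C^1$, are $\kappa$-Lipschitz and converge uniformly. Thus one of them, $u_i$,
satisfies $\abs{u_i-u}\le\eta_i$ on $D_i$. Let $\tilde u:=\sum_i\psi_iu_i$ on $G$ and
$\tilde u:=u$ elsewhere. By \eqref{eq:partition},
$\abs{\tilde u-u}\le\eta\rho_G^2/4$, and on $G$ the gradient
$\nabla\tilde u=\sum_i\psi_i\nabla u_i+\sum_i(u_i-u)\nabla\psi_i$ has norm at most
$\kappa+\eta$. In particular, $\lip\tilde u\le2$ on $H$. We take
$f:=\dual e\cdot-\tilde u$.

\emph{Step 2.} Now take $\psi_i,D_i,\eta_i$ for the open set $U$, with
$\norm{w-w(x_i)}\le\eta/6$ on $D_i$. Step~1 provides $f_i$ and $G_i$ with
$\abs{f_i}\le\eta_i$ on $D_i$ and $\norm{\nabla f_i-e}\le\kappa+\eta/4$ on $G_i$. Let
$F:=\sum_i\psi_if_i\,w(x_i)$ on $U$ and $F:=0$ elsewhere. By \eqref{eq:partition},
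$\norm F\le\eta\rho_U^2$ and $\lip F\le4$. The set
$U':=U\setminus\bigcup_i(\supp\psi_i\setminus G_i)$ contains $S$, it is open by local
finiteness, and $F$ is $C^1$ on it. For $x\in U'$ and
$q:=\sum_i\psi_i(x)\nabla f_i(x)$, we get
$\norm{F'(x)-w(x)\otimes q}\le\eta/2+\eta/4$. Finally, there is $p$ with
$\norm{p-e}\le\kappa$ and $\norm{p-q}\le\eta/4$.
\end{proof}

\section{Difference quotients without cluster points}
For a Lipschitz map $T$ from $H$ to a separable Hilbert space, we set
\[
 \Delta_\tau T(x;h):=\frac{T(x+\tau h)-T(x)}\tau,\qquad
 T'(x;h):=\lim_{\tau\searrow0}\Delta_\tau T(x;h),
\]
whenever the limit exists in norm. We say that $T$ \emph{escapes} at $(x,h)$ if
$\Delta_{\tau_n}T(x;h)$ converges for no sequence $\tau_n\searrow0$. Both properties
are invariant under positive scaling of $h$. We call $T$ \emph{tight} at $x$ if
$\{\Delta_\tau T(x;h):0<\tau\le1\}$ is relatively compact for each $h$.

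In the next two lemmas, $S$ is a $C$-null Borel set, where $C=C(e,\kappa)$. A pair
$(T,U)$ is \emph{admissible} if $U\supset S$ is open, $T\colon H\to\ell^2$ is
$2$-Lipschitz with values in a finite-dimensional subspace, $T$ is $C^1$ on $U$, and
$\sup_U\norm{T'}<1$. We first turn the derivative towards a new direction without
losing admissibility.

\begin{lemma}\label{lem:turn}
Let $(T,U)$ be admissible, let $v$ be a unit vector orthogonal to $T(H)$, and let
$\eta>0$. There is an admissible pair $(\tilde T,\tilde U)$ such that
$\tilde U\subset U$, $\norm{\tilde T-T}\le\eta\rho_U^2$, the values of $\tilde T$ lie in
$Y:=\operatorname{span}(T(H)\cup\{v\})$, and
\[
 \dual v{\tilde T'(x)h}\ge\sigma(h)/16-\eta
 \qquad\forall x\in\tilde U,\ h\in C,\ \norm h=1.
\]
\end{lemma}
\begin{proof}
Choose $\delta\in(0,1]$ with $\norm{T'}^2\le1-\delta$ on $U$, and an integer $N$ with
$\eps:=1/(8N)\le\min\{\delta/2,\eta\}$. For $0\le j\le N$, the numbers
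$\delta_j:=\delta-j(4\eps\delta+7\eps^2)$ are at least $\delta/16$. Starting from
$(T_0,U_0):=(T,U)$, we construct maps $T_j\colon H\to Y$ and decreasing open sets
$U_j\supset S$ such that $T_j$ is $C^1$ with $\norm{T_j'}^2\le1-\delta_j$ on $U_j$.

Given $T_j$ with $j<N$, the field $w(x):=v-T_j'(x)T_j'(x)^*v$ is continuous on $U_j$
and has norm at most $1$. Lemma~\ref{lem:steep}, with tolerance $\eps$, yields $F_j$
and $U_{j+1}$. We set $T_{j+1}:=T_j+\eps F_j$. For $x\in U_{j+1}$, write $A:=T_j'(x)$
and $b:=A^*v$. Then
\begin{equation}\label{eq:update}
 \norm{T_{j+1}'(x)-A_+}\le\eps^2,\qquad
 A_+:=A+\eps(v-Ab)\otimes p,\qquad\norm{p-e}\le\kappa.
\end{equation}
For a unit vector $h$, put $s:=\eps\dual ph$ and $z:=h-sb$. We have
$\abs s\le2\eps$, $\norm z^2\ge1-4\eps$ and $A_+h=Az+sv$. Therefore,
\begin{align*}
 \norm{A_+h}^2&\le(1-\delta_j)\norm z^2+2s\dual zb+s^2
 =1-\delta_j\norm z^2+s^2(1-\norm b^2)\\
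 &\le1-\delta_j(1-4\eps)+4\eps^2\le1-\delta_{j+1}-3\eps^2.
\end{align*}
Together with \eqref{eq:update}, this gives $\norm{T_{j+1}'(x)}^2\le1-\delta_{j+1}$.

Let $(\tilde T,\tilde U):=(T_N,U_N)$. Then
$\norm{\tilde T-T}\le N\eps^2\rho_U^2\le\eta\rho_U^2$. Since $\lip F_i=0$ outside
$U_i$, we have $\lip\tilde T\le1+4\eps$ on $U_j\setminus U_{j+1}$ for $j<N$, and
$\lip\tilde T\le2$ outside $U$. Also $\lip\tilde T\le1$ on $U_N$. Thus the pair is
admissible.

Finally, fix $x\in U_N$ and put $b_j:=T_j'(x)^*v$. Then $b_0=0$ and, by
\eqref{eq:update},
\[
 \norm{b_{j+1}-b_j-\eps(1-\norm{b_j}^2)p_j}\le\eps^2,\qquad\norm{p_j-e}\le\kappa.
\]
Hence $\norm{b_j}\le3j\eps\le3/8$. For a unit vector $h\in C$, we have
$\dual{p_j}h\ge\sigma(h)>0$, and so
$\dual{b_N}h\ge N\eps\sigma(h)/2-N\eps^2\ge\sigma(h)/16-\eta$.
\end{proof}

As in \cite{W}, smaller scales will activate later vectors of the canonical basis
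$(v_m)_{m\ge1}$ of $\ell^2$. We update two maps alternately, so that one of them keeps
a large coordinate while the other one turns.

\begin{lemma}\label{lem:escape}
Let $M\supset S$ be a $G_\delta$ set. There is a nonexpansive map
$T\colon H\to\ell^2$ with $T(0)=0$ which escapes on $S\times C$ and is tight outside
$M$. More precisely, there are continuous functions $r_1\ge r_2\ge\dots$ on $H$ with
$0<r_m\le2^{-m}$ on $S$ such that
\begin{equation}\label{eq:escape}
 \dual{v_m}{\Delta_\tau T(x;h)}\ge\sigma(h)/64-2^{-m}
\end{equation}
whenever $x\in S$, $h\in C$, $\norm h=1$ and $r_{m+1}(x)\le\tau<r_m(x)$.
\end{lemma}
\begin{proof}
Write $M=\bigcap_{m\ge1}O_m$ with open sets $O_m$. Let $T_{-1}:=T_0:=0$ and $U_0:=H$.
For $m\ge1$, we obtain $(T_m,U_m)$ by applying Lemma~\ref{lem:turn} to
$(T_{m-2},U_{m-1}\cap O_m)$ with $v=v_m$ and $\eta=4^{-m}$. The values of $T_m$ lie in
the span of $v_m,v_{m-2},\dots$. The map $\hat T_m:=\lim_kT_{m+2k}$ is $2$-Lipschitz
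and depends only on the parity of $m$. With $r_m:=2^{-m}\rho_{U_m}$, we have
\begin{equation}\label{eq:remainder}
 \norm{\hat T_m-T_m}\le\frac{4^{-m}}{15}\rho_{U_{m+1}}^2\le2^{-m}r_{m+1}.
\end{equation}
Let $T$ be $(\hat T_1+\hat T_2)/4$ minus its value at $0$.

If $x\notin M$, then $x\notin U_m$ for some $m$, and \eqref{eq:remainder} gives
$\lip(4T-T_m-T_{m+1})(x)=0$. Since $T_m+T_{m+1}$ is Lipschitz with values in a
finite-dimensional space, $T$ is tight at $x$.

Let $x,h,\tau,m$ be as in \eqref{eq:escape}. The segment $[x,x+\tau h]$ lies in $U_m$,
so that $\dual{v_m}{\Delta_\tau T_m(x;h)}\ge\sigma(h)/16-4^{-m}$. We have
$r_{m+1}(x)\le\tau$ and $r_{m+1}(x+\tau h)\le2\tau$. By \eqref{eq:remainder},
replacing $T_m$ with $\hat T_m$ changes the quotient by at most $3\cdot2^{-m}$. As the
values of $\hat T_{m+1}$ are orthogonal to $v_m$, we arrive at \eqref{eq:escape}. For
fixed $x\in S$, the index $m$ tends to infinity as $\tau\searrow0$. Since
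$v_m\rightharpoonup0$, the map $T$ escapes at $(x,h)$.
\end{proof}

From now on, $(C_i)$ enumerates the cones $C(e,\kappa)$ with rational $\kappa$ and with
$e$ in a fixed countable dense subset of the unit sphere. Their traces form a base for
the topology of the sphere. The following observation is in the spirit of \cite{PZ}.

\begin{lemma}\label{lem:bad}
Let $T$ be a Lipschitz map from $H$ to a separable Hilbert space.
\begin{enumerate}[label=(\alph*)]
\item For each curve $\gamma$, the derivative $T'(\gamma(t);\gamma'(t))$ exists for
a.e.\ $t$.
\item There are $C_i$-null Borel sets $E_i$ such that $T'(x;h)$ fails to exist if and
only if $(x,h)\in\bigcup_iE_i\times C_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\gamma$ and $T\circ\gamma$ are differentiable at $t$, then the Lipschitz property
gives $T'(\gamma(t);\gamma'(t))=(T\circ\gamma)'(t)$. This is (a).

Let $L>0$ be a Lipschitz constant of $T$. The function
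\[
 o(x,h):=\lim_{r\searrow0}\diam\{\Delta_\tau T(x;h):0<\tau<r\}
\]
is Borel in $x$ and $2L$-Lipschitz in $h$, and it vanishes exactly where $T'(x;h)$
exists. For $C_i=C(e,\kappa)$, set $s_i:=\sqrt{2-2\kappa}$ and
$E_i:=\{x:o(x,e)\ge2Ls_i\}$. A unit vector $h$ lies in $C_i$ if and only if
$\norm{h-e}<s_i$. Thus $o>0$ on $E_i\times C_i$, and $E_i$ is $C_i$-null by (a).
Conversely, if $\norm h=1$ and $o(x,h)>0$, choose $i$ with $h\in C_i$ and
$4Ls_i\le o(x,h)$. Then $x\in E_i$.
\end{proof}

\section{Graphical limits of difference quotients}
Let $B\colon H\to H$ be Lipschitz and monotone. Then $B$ and all the maps
$\Delta_\tau B(x;\cdot)$ are maximally monotone, being continuous and monotone on $H$.
A \emph{blow-up} of $B$ at $x$ is the graphical (Painlev\'e--Kuratowski) limit of
$\Delta_{\tau_n}B(x;\cdot)$ for some sequence $\tau_n\searrow0$. The operator $B$ is
\emph{proto-differentiable} at $x$ if the graphical limit $D_pB(x)$ for
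$\tau\searrow0$ exists. We write
\[
 \mathcal N(B):=\{x\in H:\text{some blow-up of $B$ at $x$ is not maximally monotone}\}.
\]

\begin{lemma}\label{lem:blowup}
Let $B\colon H\to H$ be Lipschitz and monotone, and let $x\in H$.
\begin{enumerate}[label=(\alph*)]
\item $B$ is proto-differentiable at $x$ if and only if, for each $h$, either $B'(x;h)$
exists or $B$ escapes at $(x,h)$. In this case, $D_pB(x)$ is the partially defined map
$h\mapsto B'(x;h)$.
\item Each blow-up at $x$ extends $h\mapsto B'(x;h)$. It is maximally monotone if and
only if its domain is $H$.
\item $\mathcal N(B)$ is the set of points at which $B$ is not tight. It is a
$G_{\delta\sigma}$ set.
\end{enumerate}
\end{lemma}
\begin{proof}
The maps $\Delta_\tau B(x;\cdot)$ have a common Lipschitz constant. Hence $(h,k)$
belongs to the outer limit of their graphs if and only if $k$ is a cluster point of
$\Delta_\tau B(x;h)$, and to the inner limit if and only if $k$ is the limit. The same
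holds along sequences. This proves (a) and shows that each blow-up $A$ is a
single-valued monotone Lipschitz extension of $B'(x;\cdot)$ with closed domain
$D\ni0$.

If $D=H$, then $A$ is maximal. Conversely, let $A$ be maximal. Then $D$ is convex,
since the domain of a maximally monotone operator has convex closure
\cite[Chapter~21]{BC}. For $z\in H$ with projection $h$ onto $D$, the pair
$(h,A(h)+z-h)$ is monotonically related to $A$. Thus $z=h\in D$, and (b) follows.

If $B$ is tight at $x$, every blow-up has domain $H$. Otherwise, there are $h$ and
$\tau_n\searrow0$ such that $\Delta_{\tau_n}B(x;h)$ has no cluster point. Every
sequence of sets in a separable metric space has a Painlev\'e--Kuratowski convergent
subsequence \cite[Theorem~1.1.7]{AF}, so some blow-up omits $h$ from its domain.
Finally, let $(h_j)$ be dense in $H$. The points of tightness form the set
\[
 \bigcap_{j,k\ge1}\ \bigcup_{n\ge0}\ \bigcap_{0<\tau\le1}
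 \{x:\norm{Q_n\Delta_\tau B(x;h_j)}\le1/k\},
\]
whose complement is $G_{\delta\sigma}$.
\end{proof}

We come to the main result. The cones in it need not be convex, and the choice $M=H$
is always allowed.

\begin{theorem}\label{thm:main}
Let $K\colon H\mto H$ have a Borel graph, and let each $K(x)$ be a closed cone
containing $0$. Let $M$ be a $G_{\delta\sigma}$ set such that $K(x)=H$ for
$x\notin M$, and let $\alpha\in(0,1)$. The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every curve $\gamma$ satisfies $\gamma'(t)\in K(\gamma(t))$ for a.e.\ $t$.
\item There is a Lipschitz monotone $B\colon H\to H$ which has, at each $x\in H$, a
blow-up with domain contained in $K(x)$.
\item There is a nonexpansive $T\colon H\to H$ with $T(0)=0$ such that the strongly
monotone operator $B:=\Id+\alpha T$ is proto-differentiable at every $x\in M$, with
$\dom D_pB(x)\subset K(x)$, and $\mathcal N(B)\subset M$.
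\end{enumerate}
\end{theorem}
\begin{proof}
``(iii)$\Rightarrow$(ii)'' is clear, because blow-ups exist at every point.
``(ii)$\Rightarrow$(i)'' follows from Lemmas~\ref{lem:bad}(a) and
\ref{lem:blowup}(b).

``(i)$\Rightarrow$(iii)'': By the \emph{sum} of nonexpansive maps $T_1,T_2,\dots$ which
vanish at $0$, we mean the map $x\mapsto(2^{-k}T_k(x))_{k\ge1}$ into the Hilbert sum of
their targets. We identify this space with $H$. The sum is nonexpansive and escapes
wherever one of the $T_k$ does. Since the tails have small Lipschitz constants, it is
tight wherever all $T_k$ are, and its directional derivative exists wherever those of
all $T_k$ exist.

Write $M=\bigcup_jM_j$ with $G_\delta$ sets $M_j$. Given $C_i$-null Borel sets $S_i$,
we apply Lemma~\ref{lem:escape} to $S_i\cap M_j\subset M_j$ and sum over $i$ and $j$.
This yields
\begin{equation}\label{eq:family}
 \text{a nonexpansive map which is tight outside $M$ and escapes on }
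 \bigcup_i(S_i\cap M)\times C_i.
\end{equation}

The set $\{(x,h):\norm h=1,\ h\notin K(x)\}$ is Borel, and its sections are open in the
unit sphere. By the Kunugui--Novikov theorem \cite[Theorem~28.7]{K}, such a set has the
form $\bigcup_iS_i\times V_i$ with Borel sets $S_i$, for any given countable base
$(V_i)$ of the sphere. We take for $V_i$ the trace of $C_i$. Then
$K(x)\cap C_i=\emptyset$ for $x\in S_i$, so $S_i\subset M$, and $S_i$ is $C_i$-null by
(i). Thus \eqref{eq:family} gives a map $T_1$ which escapes at $(x,h)$ whenever
$h\notin K(x)$.

At other pairs, the quotients of $T_1$ may have cluster points without converging. We
remove these cluster points recursively. Given $T_k$, let $T_{k+1}$ be the map from
\eqref{eq:family} for the sets $E_i$ which Lemma~\ref{lem:bad}(b) associates with
$T_k$. It escapes at every $(x,h)\in M\times H$ at which $T_k'(x;h)$ does not exist.

Let $T$ be the sum of all $T_k$. It is tight outside $M$ and escapes whenever
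$h\notin K(x)$. If $x\in M$ and $T'(x;h)$ does not exist, then some $T_k'(x;h)$ does
not exist. Hence $T_{k+1}$, and with it $T$, escapes at $(x,h)$. These properties pass
to $\Id+\alpha T$, and Lemma~\ref{lem:blowup} gives (iii).
\end{proof}

\begin{corollary}\label{cor:trivial}
Let $S\subset H$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $S$ is Borel. There is an everywhere proto-differentiable, Lipschitz,
strongly monotone $B\colon H\to H$ with $D_pB=Z$ on $S$ if and only if $S$ is purely
unrectifiable.
\item There is a Lipschitz monotone $B\colon H\to H$ with $D_pB=Z$ on $S$ and with only
maximally monotone blow-ups outside $S$ if and only if $S$ is a purely unrectifiable
$G_{\delta\sigma}$ set.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $K(x):=\{0\}$ on $S$ and $K(x):=H$ elsewhere. We use Theorem~\ref{thm:main} with
$M=H$ for (a) and with $M=S$ for (b). For the necessity in (b), note first that
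$S=\mathcal N(B)$ is $G_{\delta\sigma}$ by Lemma~\ref{lem:blowup}(c).
\end{proof}

The case $S=\{0\}$ gives an operator with the properties found in \cite{W}. For a much
larger example, let $E\subset\R$ be a dense $G_\delta$ set of measure zero and
\[
 S:=\{x\in H:\dual x{e_n}\in E\text{ for all }n\}.
\]
This is a dense $G_\delta$ set. It is purely unrectifiable, because the derivative of a
real Lipschitz function vanishes a.e.\ on the preimage of a null set. Thus an everywhere
proto-differentiable operator can have the proto-derivative $Z$ at the generic point.

\begin{corollary}\label{cor:nonmax}
Let $S\subset H$.
\begin{enumerate}[label=(\alph*)]
\item There is an everywhere proto-differentiable, Lipschitz, strongly monotone
$B\colon H\to H$ whose proto-derivative is non-maximal at each point of $S$ if and only
if $S$ is covered by countably many cone-null Borel sets.
\item We have $S=\mathcal N(B)$ for some Lipschitz monotone $B\colon H\to H$ if and
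only if $S$ has such a cover and is $G_{\delta\sigma}$. In this case, $B$ can be chosen
proto-differentiable on $S$.
\end{enumerate}
\end{corollary}
\begin{proof}
Outside the sets $E_i$ of Lemma~\ref{lem:bad}(b), all directional derivatives of $B$
exist, so $B$ is tight there. With Lemma~\ref{lem:blowup}(c), this proves necessity in
both parts.

Conversely, let $S$ be covered by $\tilde C_i$-null Borel sets $S_i$. In (b), we may
assume $S_i\subset S$. The field
$K(x):=H\setminus\bigcup\{\tilde C_i:x\in S_i\}$ satisfies
Theorem~\ref{thm:main}(i), and $K(x)\ne H$ on $S$. We apply the theorem with $M=H$ or
$M=S$, respectively, and use Lemma~\ref{lem:blowup}(b).
\end{proof}

The Lipschitz monotone maps $B\colon H\to H$ form a complete metric space $\mathcal M$
for the norm $\norm{B(0)}+\Lip(B)$. On $\sigma$-compact sets, the behavior in
Corollary~\ref{cor:trivial} is typical.

\begin{theorem}\label{thm:generic}
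Let $S\subset H$ be $\sigma$-compact and purely unrectifiable. The operators
$B\in\mathcal M$ which are proto-differentiable with $D_pB(x)=Z$ at every $x\in S$ form
a residual subset of $\mathcal M$.
\end{theorem}
\begin{proof}
We may assume that $S$ is compact. Countably many cones $C(e,1/2)$ cover
$H\setminus\{0\}$. By Lemma~\ref{lem:blowup}(a), it suffices to show that the set of
operators which escape on $S\times C(e,1/2)$ has dense interior, for each unit vector
$e$.

Let $B\in\mathcal M$ and $\eps>0$. Take $T$ and $r_m$ from Lemma~\ref{lem:escape} for
the cone $C(e,1/4)$ and $M=H$. Let $(h_j)$ be dense in $H$. For each $m$, the set
\[
 \{\Delta_\tau B(x;h_j):x\in S,\ r_{m+1}(x)\le\tau\le1,\ j\le m\}
\]
is compact. Hence there is a subsequence $(w_m)$ of $(e_n)$ such that
$\abs{\dual{w_m}\cdot}\le1/m$ on the $m$th set. Let $W\colon\ell^2\to H$ be the linear
isometry with $Wv_m=w_m$. The operator $\tilde B:=B+\eps(\Id+WT)$ lies in $\mathcal M$,
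at distance at most $2\eps$ from $B$.

Fix $x\in S$ and a unit vector $h\in C(e,1/2)$, so that $\sigma(h)\ge1/4$ in
\eqref{eq:escape}. For small $\tau$, define $m=m(\tau)$ by
$r_{m+1}(x)\le\tau<r_m(x)$. Approximating $h$ by the $h_j$, we find
$\dual{w_m}{\Delta_\tau B(x;h)}\to0$ as $\tau\searrow0$. Also $\dual{w_m}h\to0$. For
every $\hat B\in\mathcal M$ with $\Lip(\hat B-\tilde B)\le\eps/512$, we conclude from
\eqref{eq:escape} that
\[
 \liminf_{\tau\searrow0}\dual{w_{m(\tau)}}{\Delta_\tau\hat B(x;h)}
 \ge\frac\eps{256}-\frac\eps{512}>0.
\]
Since $w_m\rightharpoonup0$, the operator $\hat B$ escapes at $(x,h)$.
\end{proof}

\section{Set-valued operators and their resolvents}
The graph of a maximally monotone operator $B\colon H\mto H$ is parametrized by
$y\mapsto(x,y-x)$, where $x=J_B(y)$ and $J_B:=(\Id+B)^{-1}$. The proto-derivative
$D_pB(x\mid y-x)$ is the graphical limit, for $\tau\searrow0$, of
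$h\mapsto\tau^{-1}(B(x+\tau h)-(y-x))$. By Minty's theorem \cite[Theorem~21.1]{BC}, it
is maximally monotone if and only if $\Id+D_pB(x\mid y-x)$ is surjective. The next
result describes how small this range can be.

\begin{theorem}\label{thm:resolvent}
For $K$ as in Theorem~\ref{thm:main}, the following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every curve $\gamma$ satisfies $\gamma'(t)\in K(\gamma(t))$ for a.e.\ $t$.
\item There is a maximally monotone $B\colon H\mto H$ which is proto-differentiable at
every point of its graph and satisfies
\[
 \ran\bigl(\Id+D_pB(x\mid y-x)\bigr)\subset K(y)\qquad\forall y\in H,\ x=J_B(y).
\]
\end{enumerate}
If they hold, then the resolvent of every maximally monotone $A\colon H\mto H$ is the
limit, uniformly on bounded sets, of resolvents of operators as in (ii).
\end{theorem}
\begin{proof}
The linear homeomorphism $(y,x)\mapsto(x,y-x)$ maps the graph of $J_B$ onto that of
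$B$. Hence $D_pB(x\mid y-x)$ exists if and only if $D_pJ_B(y)$ exists, and the range in
(ii) equals $\dom D_pJ_B(y)$, cf.\ \cite[Lemma~2]{AR} and \cite[Theorem~4]{W}.

``(ii)$\Rightarrow$(i)'': Apply Theorem~\ref{thm:main} to the Lipschitz monotone map
$J_B$.

``(i)$\Rightarrow$(ii)'' and the approximation: Let $T$ be given by
Theorem~\ref{thm:main} with $M=H$. We smooth the nonexpansive map $P:=2J_A-\Id$ by a
standard convolution. For $\eps\in(0,1)$ and independent random variables $\xi_n$,
uniformly distributed on $[0,1]$, let
\[
 P_\eps(y):=\mathbb E\,P(y+\eps\xi),\qquad\xi:=\sum_{n\ge1}2^{-n}\xi_ne_n.
\]
Then $P_\eps$ is nonexpansive and $\norm{P_\eps-P}\le\eps$. Let $h\ne0$ be a finite
linear combination of the $e_n$. The derivative $P'(\cdot\,;h)$ exists a.e.\ on each
line parallel to $h$. By Fubini's theorem, it exists almost surely at $y+\eps\xi$, for
every $y$. Dominated convergence shows that $P_\eps'(y;h)$ exists. By the Lipschitz
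property, this extends to all $h\in H$.

The map $J:=\frac12(\Id+(1-\eps)P_\eps+\eps T)$ is firmly nonexpansive on $H$, so it is
the resolvent of a maximally monotone operator $B$. Its difference quotients converge,
or escape, exactly when those of $T$ do. By Lemma~\ref{lem:blowup}(a), $B$ satisfies
(ii). As $\eps\searrow0$, we have $J\to J_A$ uniformly on bounded sets.
\end{proof}

In particular, proto-differentiability of $B$ along its entire graph does not replace
the maximality assumption in \cite[Theorem~1]{AR}: at each point of a residual set, the
resolvent may still fail to be directionally differentiable in every non-zero
direction. Our construction does not produce subdifferentials, and we do not know
whether Theorem~\ref{thm:generic} holds for all purely unrectifiable Borel sets.

\end{document}
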